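# A Short Proof of Contiguity for the Spiked GOE

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Add a rank-one spike of size $0\le\lambda<1$, in a uniformly random direction, to a GOE matrix. Then no test can detect the spike with error probability tending to zero, because the spiked law is contiguous to the unspiked one. This is the main theorem of Wein's report [Wei16], which is based on joint work with Perry. It was obtained earlier in [MRZ15] and [JO15].

This note derives the theorem from one observation: *adding a fresh spike to any fixed symmetric matrix multiplies its likelihood ratio, on average, by at most $(1-\lambda^2)^{-1/2}$.* The observation follows from one use of Jensen's inequality. The proof needs no Gaussian computation with the noise matrix, no formula or tail bound for the overlap of two spikes, and no asymptotics. The same observation also gives contiguity in the opposite direction.

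## 2 Spike Model

Let $W$ be an $n\times n$ GOE matrix. Thus $W$ is symmetric, and its entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ above it. Let $x$ be a uniformly random unit vector in $\mathbb R^n$, independent of $W$, and fix $\lambda\ge0$. We compare two laws on symmetric matrices:

- $\mathbb P_n$, the law of $\frac1{\sqrt n}W+\lambda xx^\top$;
- $\mathbb Q_n$, the law of $\frac1{\sqrt n}W$.

The largest eigenvalue tends in probability to $2$ under $\mathbb Q_n$. For $\lambda>1$, it tends to $\lambda+1/\lambda>2$ under $\mathbb P_n$ [FP07], so the spike is detectable. We will not use these facts. From now on $0\le\lambda<1$, and we write

$$C=(1-\lambda^2)^{-1/2}.$$

## 3 Contiguity

**Definition 3.1** (Le Cam)**.** The sequence $\mathbb P_n$ is *contiguous* to $\mathbb Q_n$, written $\mathbb P_n\triangleleft\mathbb Q_n$, if every sequence of events $A_n$ with $\mathbb Q_n(A_n)\to0$ also satisfies $\mathbb P_n(A_n)\to0$.

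We prove Theorem 3.2 of [Wei16] with an explicit bound that holds in every dimension.

**Theorem 3.2** (main)**.** *Let $\mathbb P_n,\mathbb Q_n$ be as in Section 2, with $0\le\lambda<1$. For every $n\ge1$ and every event $A$,*

$$\mathbb P_n(A)^2\le C\,\mathbb Q_n(A).$$

*In particular, $\mathbb P_n\triangleleft\mathbb Q_n$.*

Taking $A$ to be the event that a test reports a spike gives the statistical consequence.

**Corollary 3.3.** *In the same setting, a test with false alarm probability $\alpha$ detects the spike with probability at most $\sqrt{C\alpha}$. Hence its two error probabilities cannot both tend to zero.*

## 4 Proof of Main Result

The closest earlier proofs [MRZ15, Wei16, PWBM16, PWBM18] have two computational stages. They first square the likelihood ratio and integrate out the noise, obtaining $\mathbb E\exp(n\lambda^2\langle x,x'\rangle^2/2)$ for independent spikes $x,x'$. They then analyze this integral as $n\to\infty$:

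- [MRZ15] uses large deviations and truncation.
- [Wei16] substitutes the Gaussian limit of $\sqrt n\langle x,x'\rangle$, a step that also requires uniform integrability.
- [PWBM16] uses asymptotics of a hypergeometric function.
- [PWBM18] uses subgaussian tails, conditioning, and a comparison of priors.

The second stage can also be carried out from the explicit density or moments of $\langle x,x'\rangle$. Here both stages are replaced by Lemma 4.1, in which the noise does not appear.

The density of $\mathbb Q_n$ is proportional to $\exp(-\frac n4\operatorname{tr}Y^2)$. For a unit vector $u$ we have $\operatorname{tr}(Y-\lambda uu^\top)^2=\operatorname{tr}Y^2-2\lambda u^\top Yu+\lambda^2$. So the likelihood ratio is

$$L(Y)=\frac{d\mathbb P_n}{d\mathbb Q_n}(Y)=\mathbb E_u\exp\Big(\frac{n\lambda}2\,u^\top Yu-\frac{n\lambda^2}4\Big),\tag{1}$$

where $u$ is uniform on the unit sphere.

**Lemma 4.1.** *If $0\le\lambda<1$, then for every symmetric $n\times n$ matrix $M$,*

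$$\mathbb E_x\,L(M+\lambda xx^\top)\le C\,L(M).$$

*Proof.* Passing from $M$ to $M+\lambda xx^\top$ multiplies the positive integrand in (1) by $\exp(n\lambda^2\langle u,x\rangle^2/2)$. It therefore suffices to show that this factor has mean at most $C$ for each fixed unit vector $u$.

Write $x=g/\|g\|$ with $g\sim\mathcal N(0,I_n)$. The length $\|g\|$ is independent of $x$ and $\mathbb E\|g\|^2=n$, so $n\langle u,x\rangle^2=\mathbb E[\langle u,g\rangle^2\mid x]$. Since $\langle u,g\rangle\sim\mathcal N(0,1)$, Jensen's inequality gives

$$\mathbb E\,e^{n\lambda^2\langle u,x\rangle^2/2}\le\mathbb E\,e^{\lambda^2\langle u,g\rangle^2/2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-(1-\lambda^2)t^2/2}\,dt=C.\qquad\square$$

### 4.1 Proof of Theorem 3.2

If $M\sim\mathbb Q_n$ is independent of $x$, then $M+\lambda xx^\top\sim\mathbb P_n$. Averaging Lemma 4.1 over $M$ gives $\mathbb E_{\mathbb P_n}L\le C\,\mathbb E_{\mathbb Q_n}L=C$, because $L$ is a probability density with respect to $\mathbb Q_n$. By Cauchy–Schwarz,

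$$\mathbb P_n(A)^2=\big(\mathbb E_{\mathbb Q_n}[\mathbf 1_AL]\big)^2\le\mathbb Q_n(A)\,\mathbb E_{\mathbb Q_n}L^2=\mathbb Q_n(A)\,\mathbb E_{\mathbb P_n}L\le C\,\mathbb Q_n(A).\qquad\square$$

This completes the proof. Its individual tools are standard. The last display is the usual second moment argument [MRZ15, Wei16], and $C$ is the limiting value of the second moment found in those papers. The identity $\mathbb E_{\mathbb Q_n}L^2=\mathbb E_{\mathbb P_n}L$ is noted, for example, in [BMVVX16]. Comparing a spherical vector with a Gaussian one by averaging over the radius is familiar from work on Khinchin inequalities (see [JTT25]). The way a mixture of exponentials changes under a shift is a basic tool for Gaussian multiplicative chaos [Sha16]. The contribution here is to combine these into a bound at each fixed matrix, so that the second moment is controlled without being computed.

### 4.2 The reverse direction

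This subsection is not needed for the main theorem. It shows that Lemma 4.1 also gives $\mathbb Q_n\triangleleft\mathbb P_n$, which for general pairs of laws does not follow from a bounded second moment.

**Proposition 4.2.** *In the setting of Theorem 3.2, $\mathbb Q_n(A)^2\le C\,\mathbb P_n(A)$ for every $n\ge1$ and every event $A$. Hence $\mathbb Q_n\triangleleft\mathbb P_n$.*

*Proof.* By Lemma 4.1 and the convexity of $t\mapsto1/t$ on $(0,\infty)$,

$$\frac1{L(M)}\le\frac C{\mathbb E_xL(M+\lambda xx^\top)}\le C\,\mathbb E_x\frac1{L(M+\lambda xx^\top)}.$$

Averaging over $M\sim\mathbb Q_n$ gives $\mathbb E_{\mathbb Q_n}L^{-1}\le C\,\mathbb E_{\mathbb P_n}L^{-1}=C$. Since $L^{-1}=d\mathbb Q_n/d\mathbb P_n$, the display in Section 4.1 now applies with the two laws exchanged and $L^{-1}$ in place of $L$. $\square$

Mutual contiguity is already known from the central limit theorem for $\log L$ [JO15]. The bound on $\mathbb E_{\mathbb Q_n}L^{-1}$ can also be deduced from the second moment bound and Chen's theorem [Che23], which shows that $s\mapsto s^{-1}\log\mathbb E_{\mathbb Q_n}L^s$ is convex on $\mathbb R$. The proof above needs neither result.

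**Remark 4.3.** The report [Wei16] mentions sign vectors as another possible prior. Theorem 3.2 and Proposition 4.2 hold for that prior too, with the same constant and the same range $0\le\lambda<1$. Take $x$, and $u$ in (1), uniform on $\{\pm1/\sqrt n\}^n$. Only the second paragraph of the proof of Lemma 4.1 changes. With an independent $h\sim\mathcal N(0,1)$, the standard Gaussian linearization and the inequality $\cosh t\le e^{t^2/2}$ give

$$\mathbb E_x\,e^{n\lambda^2\langle u,x\rangle^2/2}=\mathbb E_h\mathbb E_x\,e^{\sqrt n\lambda h\langle u,x\rangle}=\mathbb E_h\prod_{i=1}^n\cosh(\lambda hu_i)\le\mathbb E_h\,e^{\lambda^2h^2/2}=C.$$
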